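# Wagering Mechanisms for Risk-Averse Players

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brier betting mechanism of Lambert et al. (2015) lets players limit their exposure to risk, yet it is designed for players who are indifferent to risk. We ask what becomes of its axioms when players bet on a binary event, hold immutable beliefs, and share a known risk-averse utility for the return on their wager, as Kelly bettors do. Under the smoothness assumed in the original characterization, the only anonymous, truthful and sybilproof mechanism refunds the wagers. Without smoothness, we construct a continuous, deterministic, exactly budget-balanced mechanism for any number of players that is *anonymous, strictly truthful, sybilproof, homogeneous and individually rational*. Its stake parameter must lie below a threshold that depends only on the utility. When two players' beliefs differ by a small amount $d$, no truthful, individually rational, unsubsidized mechanism realizes, on average over an interior range of beliefs, more than a fraction $(2+o(1))/\log(1/d)$ of the gains from betting. Our mechanism attains this fraction.

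**Keywords:** wagering mechanism, risk aversion, Kelly betting, scoring rule, budget balance

**JEL classification:** D47, D81, D82

## 1 Introduction

Consider a group of individuals who disagree about an event and want to bet on it. In the Brier betting mechanism of Lambert et al. (2015), each submits a probability and a wager, and the pot is divided according to a quadratic formula. Those authors show that it is essentially the only smooth mechanism that is anonymous, proportional, sybilproof and homogeneous.

The wager in that mechanism is a limit on risk, but the players are risk neutral. Lambert et al. defend the assumption by bounding the wagers, so that utility is nearly linear over the sums at stake. It is natural to ask whether their mechanism does approximate one that is exactly truthful for risk-averse players. In particular, is there a Brier betting mechanism for Kelly (1956) bettors, who maximize expected log wealth?

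A single forecaster with a known utility can be paid her score in units of utility. In a self-financed pool this fails. Money is a convex function of utility, so utility payments that average to zero run a deficit whenever there is a bet. Someone must fund the risk premium, and charging the players for it changes their incentives.

We study a binary event and players with a common, known utility for the return on their wager. We obtain four results.

- **Existence.** For sufficiently small stake parameters, a deterministic *bid–ask betting mechanism* is exactly budget balanced, strictly truthful, anonymous, sybilproof, homogeneous and individually rational. The admissible stakes do not depend on the number of players or their wagers. To first order in the stakes it is the Brier betting mechanism.
- **No smooth mechanism.** With any degree of risk aversion, a twice continuously differentiable mechanism that is anonymous, truthful and sybilproof allows no betting at all.
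- **The cost of near agreement.** For two players whose beliefs differ by $d\to0$, the best average fraction of the gains from betting that a truthful, individually rational, unsubsidized mechanism can realize is asymptotically $2/\log(1/d)$. This leading term depends on neither the utility nor the wagers. Lotteries and money burning do not improve it.
- **Private wealth.** If players evaluate payoffs relative to their wealth, as under constant relative risk aversion, and cannot wager more than they own, then wagering everything on one's true belief is a dominant single bet in our mechanism. The designer need not know anyone's wealth.

The paper is organized as follows. Section 2 reviews related work. Section 3 presents the mechanism, and Section 4 constructs it. Section 5 proves the two negative results. Section 6 lets players choose their wagers. Section 7 discusses mild risk aversion and the axiom that must be given up. Section 8 concludes.

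## 2 Background and Related Work

The competitive scoring rules of Kilgour and Gerchak (2004) and the wagering mechanisms of Lambert et al. (2015), Chen et al. (2014), Freeman et al. (2017) and Luo et al. (2026) are built for risk-neutral players. Johnstone (2007) proposes a parimutuel rule based on Kelly betting, but it is not incentive compatible. Awarding the pot by lottery, as in Chen et al. (2019), neutralizes risk attitudes. However, it makes players who agree take a fair gamble, which risk-averse players would decline. Paying a single forecaster in utility goes back to Winkler (1969). Liu and Saona (2026) optimize such rules for exponential utility, with an outside payer.

Our problem is also one of strategy-proof exchange of two contingent goods. On the full domain of classical preferences, Barberà and Jackson (1995) obtain trade in fixed proportions, which does not elicit beliefs strictly. Goswami (2015) studies two-agent rules on single-crossing domains. Andreyanov and Sadzik (2021) design robust exchange mechanisms that run a surplus.

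The closest precedent is Du and Zhu (2017). They study two traders with quasi-linear utility and linearly decreasing marginal values. Linear equilibria of the double auction break down there, and they construct nonlinear ex post equilibria, with a logarithmic form under private values. The idea that nonlinearity can rescue bilateral trade is theirs. We allow wealth effects and any number of players, impose sybilproofness together with exact balance, and bound all two-player mechanisms.

We borrow three techniques. We decompose a proper scoring rule into trades at every price, following Schervish (1989). We make a player's trade at a price independent of how far beyond that price she bids. This is the clinching idea of Ausubel (2004), which Freeman et al. (2017) brought to wagering. Finally, we combine two envelope formulas with the budget constraint, as in Hagerty and Rogerson (1987).

## 3 Bid–Ask Betting Mechanism

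The outcome is $X\in\{0,1\}$, and $\mathsf E_p$ denotes expectation when $X=1$ has probability $p$. Each player $i=1,\dots,n$ submits a prediction $p_i\in[0,1]$ and a wager $w_i>0$. Let $W=\sum_j w_j$ and $m_i=w_i/W$.

A *wagering mechanism* specifies, for every $n$, nonnegative shares $\pi_i$ of $W$ that sum to one. The shares are Borel functions of the bets and the realization $x$. Player $i$'s *return* is $y_i=\pi_i/m_i-1$. Thus $y_i\ge-1$ and $\sum_i m_iy_i=0$.

A player with belief $p$ maximizes $\mathsf E_p[u(y_i)]$. The utility $u:[-1,\infty)\to[-\infty,\infty)$ is continuous. On $(-1,\infty)$ it is three times continuously differentiable, with $u'>0$ and $u''<0$. We normalize $u(0)=0$ and $u'(0)=1$, and write

$$\phi=u^{-1},\qquad r=-u''(0)=\phi''(0)>0,\qquad c(t)=r\,t(1-t).$$

A Kelly bettor who wagers her wealth has $u(y)=\log(1+y)$. The model also covers all of constant relative risk aversion, and exponential utility with wagers proportional to risk tolerance. Wagers are fixed until Section 6.

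We consider the following properties.

1. **Anonymity.** Permuting the bets permutes the shares.
2. **Truthfulness.** Whatever the other bets, predicting one's belief maximizes expected utility. Truthfulness is *strict* if the maximizer is unique whenever $n\ge2$.
3. **Sybilproofness.** Merging two bets with the same prediction leaves every other player's share unchanged.
4. **Homogeneity.** Multiplying all wagers by the same factor leaves the shares unchanged.
5. **Individual rationality.** A truthful player has nonnegative expected utility.

The first four are properties (1), (2\*), (4) and (5) of Lambert et al., with expected utility in place of expected share in (2\*).

The bid–ask betting mechanism uses two positive kernels $\alpha,\beta$ on the triangle $T=\{(s,t):0<s<t<1\}$. They depend on a stake parameter $\epsilon$ and on the distribution of predictions $\mu=\sum_i m_i\delta_{p_i}$. Player $i$ receives the return $y_i=\phi(S_i)$, where

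$$S_i=\sum_{j:\,p_j<p_i}m_j\iint_{p_j<s<t<p_i}(x-t)\,\alpha(s,t)\,ds\,dt+\sum_{j:\,p_j>p_i}m_j\iint_{p_i<s<t<p_j}(s-x)\,\beta(s,t)\,ds\,dt.\tag{1}$$

The formula describes a market for every bid $s$ and ask $t$. Players who predict more than $t$ buy at price $t$ a security that pays $x$, and players who predict less than $s$ sell it at price $s$. All trades are in units of utility. The kernels are chosen so that the spreads $t-s$ pay exactly for the risk premium.

**Theorem 1.** *There are constants $\bar\epsilon>0$ and $C$, depending only on $u$, such that for every $\epsilon\in(0,\bar\epsilon]$ the kernels can be chosen to make (1) a wagering mechanism. It is continuous in the bets, strictly truthful, and satisfies properties 1–5. For every $n$, every profile and every outcome,*

$$\Big|\,y_i-\frac\epsilon2\sum_j m_j\big((p_j-x)^2-(p_i-x)^2\big)\Big|\le C\epsilon^2.\tag{2}$$

The term subtracted in (2) is the return in the Brier betting mechanism with the scale $\kappa=\epsilon/2$ of Lambert et al. (2015, Theorem 1).

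## 4 Construction of the Bid–Ask Betting Mechanism

Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $u$. Let $F(t)=\mu([0,t])$ and $\bar F=1-F$.

We will balance the budget separately for the markets inside each interval $(\ell,h)$, where $(\ell,h)\in T$. Those markets give a player who predicts $p\in[\ell,h]$ the utility

$$S_x(p)=\iint_{\ell<s<t<p}(x-t)F(s)\alpha(s,t)\,ds\,dt+\iint_{p<s<t<h}(s-x)\bar F(t)\beta(s,t)\,ds\,dt.$$

Define

$$a_x=\phi'(S_x(h)),\quad b_x=\phi'(S_x(\ell)),\quad A_x(p)=\int_\ell^p(x-t)\alpha(\ell,t)\,dt,\quad B_x(p)=\int_p^h(x-s)\beta(s,h)\,ds,$$

and

$$\begin{aligned}N_x={}&\phi''(S_x(h))\,(x-h)A_x(h)\int_\ell^hF(s)\alpha(s,h)\,ds+\phi''(S_x(\ell))\,(x-\ell)B_x(\ell)\int_\ell^h\bar F(t)\beta(\ell,t)\,dt\\&-\int_{(\ell,h)}\phi''(S_x(p))A_x(p)B_x(p)\,d\mu(p).\end{aligned}$$

The *balance equation* requires the market $(\ell,h)$ to cover the additional risk premium $N_x$:

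$$a_x(h-x)\,\alpha(\ell,h)+b_x(x-\ell)\,\beta(\ell,h)=N_x,\qquad x=0,1.\tag{3}$$

To guess a solution, suppose both kernels are roughly $k'(v)$, where $v=h-\ell$. Then (3) reads roughly $vk'=ck^2$, which suggests $1/k=\text{const}+c\log(1/v)$. The proof needs one more order of accuracy.

Take $\epsilon\le\min(1,1/r)$. For $c\in(0,r/4]$ and $v\in(0,1]$, define $k_c(v)\in(0,\epsilon]$ by

$$\frac1k-\frac1\epsilon-c\log\frac\epsilon k=c\log\frac1v.$$

As a function of $1/k\ge1/\epsilon$, the left side has derivative $1-ck\in[3/4,1]$. The solution is therefore unique, and

$$c\log\frac1v\le\frac1{k_c(v)}-\frac1\epsilon\le2c\log\frac1v,\qquad k_c'(v)=\frac{c\,k_c(v)^2}{v\,(1-c\,k_c(v))}.\tag{4}$$

Put $k(\ell,h)=\min\{k_{c(\ell)}(h-\ell),\,k_{c(h)}(h-\ell)\}$.

**Lemma 1.** *For all sufficiently small $\epsilon$, one can assign positive Borel kernels $\alpha^\mu,\beta^\mu$ to every finitely supported $\mu$ so that the following hold.*

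*(a) Equation (3) holds at every $(\ell,h)\in T$.*

*(b) The kernels at $(\ell,h)$ depend only on the restriction of $F$ to the open interval $(\ell,h)$.*

*(c) The integrals $\int_\ell^h\alpha(\ell,t)\,dt$ and $\int_\ell^h\alpha(s,h)\,ds$, and the same integrals of $\beta$, all equal $k(\ell,h)+O(k(\ell,h)^3/\epsilon)$.*

*(d) The ratios $\alpha^\mu/\alpha^{\mu'}$ and $\beta^\mu/\beta^{\mu'}$ are $1+O(\epsilon\|\mu-\mu'\|)$, where the norm is total variation.*

*(e) If a sequence of $n$-player profiles converges to a profile with positive wagers, the kernels converge almost everywhere.*

The proof is in the Appendix.

*Proof of Theorem 1:* By (c), $|S_i|\le C\epsilon$. So for small $\epsilon$ the return $y_i=\phi(S_i)$ is defined and exceeds $-1$.

*Budget balance.* Fix $x$. Equation (1) says that $S_i=\iint_Te_i$, where

$$e_i(s,t)=\mathbb 1\{p_i>t\}(x-t)F(s)\alpha(s,t)+\mathbb 1\{p_i<s\}(s-x)\bar F(t)\beta(s,t).$$

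Define

$$S_i(\ell,h)=\iint_{\ell<s<t<h}e_i,\qquad L_i(\ell,h)=\int_\ell^he_i(\ell,t)\,dt,\qquad R_i(\ell,h)=\int_\ell^he_i(s,h)\,ds.$$

By (c), $L_i$ and $R_i$ are bounded. The chain rule gives

$$\phi(S_i(\ell,h))=\int_\ell^h\phi'(S_i(\ell,t))R_i(\ell,t)\,dt.$$

For fixed $t$, the functions $S_i(\cdot,t)$ and $R_i(\cdot,t)$ are absolutely continuous and vanish at $t$. Their derivatives are $-L_i$ and $-e_i$. A second application of the chain rule gives

$$\phi(S_i(\ell,h))=\iint_{\ell<s<t<h}\big[\phi'(S_i)e_i+\phi''(S_i)L_iR_i\big](s,t)\,ds\,dt.\tag{5}$$

We evaluate the bracket at a point $(\ell,h)$ neither of whose coordinates is a prediction. There are three groups of players.

- Players above $h$ have total weight $\bar F(h)$. For them, $S_i=S_x(h)$, $e_i=F(\ell)(x-h)\alpha$, $L_i=F(\ell)A_x(h)$ and $R_i=(x-h)\int_\ell^hF(s)\alpha(s,h)\,ds$.
- Players below $\ell$ have total weight $F(\ell)$. For them, $S_i=S_x(\ell)$, $e_i=\bar F(h)(\ell-x)\beta$, $L_i=(\ell-x)\int_\ell^h\bar F(t)\beta(\ell,t)\,dt$ and $R_i=-\bar F(h)B_x(\ell)$.
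- For players in between, $S_i=S_x(p_i)$, $e_i=0$, $L_i=F(\ell)A_x(p_i)$ and $R_i=-\bar F(h)B_x(p_i)$.

The $m_i$-weighted sum of the brackets is therefore

$$F(\ell)\bar F(h)\big[a_x(x-h)\alpha(\ell,h)+b_x(\ell-x)\beta(\ell,h)+N_x\big],$$

which is zero by (3). So $\sum_im_i\phi(S_i(\ell,h))=0$ by (5). Letting $\ell\to0$ and $h\to1$ gives $\sum_im_iy_i=0$.

*Truthfulness and individual rationality.* A lone player receives zero, so let $n\ge2$. Let player $i$ have weight $m$ and predict $q$. Write $\mu=m\delta_q+(1-m)\nu$, and let $F_\nu$ be the distribution function of $\nu$.

By (b), the kernels at points with $t<q$ are those that would apply had she predicted $1$. The kernels at points with $s>q$ are those that would apply had she predicted $0$. Hence $S_i=(1-m)\sigma^m(q,x)$, where

$$\sigma^m(q,x)=\int_0^q(x-t)f^m(t)\,dt+\int_q^1(t-x)g^m(t)\,dt,\tag{6}$$

$$f^m(t)=\int_0^tF_\nu(s)\,\alpha^{m\delta_1+(1-m)\nu}(s,t)\,ds,\qquad g^m(s)=\int_s^1\bar F_\nu(t)\,\beta^{m\delta_0+(1-m)\nu}(s,t)\,dt.$$

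Neither $f^m$ nor $g^m$ depends on $q$, and both lie in $[0,C\epsilon]$. We have $f^m(t)>0$ if another prediction is below $t$, and $g^m(t)>0$ if another prediction is above $t$. So for $q\ne p$,

$$\mathsf E_p[\sigma^m(p,X)]-\mathsf E_p[\sigma^m(q,X)]=\int_q^p(p-t)(f^m+g^m)(t)\,dt>0.$$

Equation (6) also gives $\mathsf E_p[\sigma^m(p,X)]\ge0$, strictly unless all other players predict $p$.

*The remaining claims.* The return $y_i$ is a function of $(p_i,\mu,x)$ alone. This gives anonymity, sybilproofness and homogeneity. Continuity follows from (d), (e) and dominated convergence.

By (c) and (4), each integral in (c) equals $\epsilon+O\big(\epsilon^2(1+\log\frac1{h-\ell})\big)$. In (1), integrate the first kind of term over $s$ and the second kind over $t$. Each double integral becomes

$$\epsilon\int_{p_j}^{p_i}(x-t)\,dt+O(\epsilon^2)=\frac\epsilon2\big((p_j-x)^2-(p_i-x)^2\big)+O(\epsilon^2).$$

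Since $y_i=S_i+O(\epsilon^2)$, this proves (2). □

## 5 Axiomatic Approach

The Brier betting mechanism is a polynomial in the predictions, while our kernels are singular where predictions meet. The next theorem shows that some singularity is necessary.

**Theorem 2.** *Consider an anonymous, truthful and sybilproof wagering mechanism. Suppose that, for each vector of wagers, the shares have Hölder continuous first derivatives in the predictions. This holds in particular if they are twice continuously differentiable. Then $\pi_i=w_i/W$ at every profile.*

We first prove a bound for two players that requires no smoothness. We then use it to start an induction on the number of players. In this section, constants may also depend on the wagers, the mechanism and the range of beliefs.

### 5.1 The Cost of Near Agreement

Consider two players with weights $m$ and $1-m$, and beliefs $p=q+d$ and $q$, where $d\ge 0$. In this subsection the mechanism may randomize, and its shares may sum to less than one. Let $S^j_x$ be player $j$'s expected utility given outcome $x$, a Borel function of $(p,q)$. The *gains from betting* are

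$$\Gamma(p,q)=m\,\mathsf E_p[S^1]+(1-m)\,\mathsf E_q[S^2].$$

Let $\Gamma^*(p,q)$ be the largest value of this sum over all feasible returns.

**Theorem 3.** *For every truthful and individually rational two-player mechanism, and all $0<q_0<q_1<1$,*

$$\frac1{q_1-q_0}\int_{q_0}^{q_1}\frac{\Gamma(q+d,q)}{\Gamma^*(q+d,q)}\,dq\le\frac{2+o(1)}{\log(1/d)}\qquad\text{as }d\downarrow0.$$

*For the bid–ask betting mechanism, the integrand equals $(2+o(1))/\log(1/d)$ uniformly on $[q_0,q_1]$.*

*Proof of Theorem 3:* We work on a compact subinterval of $(0,1)$ whose interior contains $[q_0,q_1]$. Let $\chi(q)=c(q)/(m(1-m))$.

Suppose the second player transfers a fraction $\tau$ of the pot to the first when $x=1$. The contribution to the gains is strictly concave in $\tau$ and equals

$$d\,\tau-\frac{rq\,\tau^2}{2m(1-m)}+O(d\tau^2+|\tau|^3).$$

Maximizing, and doing the same for $x=0$, gives

$$\Gamma^*=\frac{d^2}{2\chi(q)}\,(1+O(d)).\tag{7}$$

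The $S^j_x$ are bounded above by feasibility, and then below by individual rationality. Put $\psi(S)=\phi(S)-S$. On this compact range, $\psi(S)$ lies between two positive multiples of $S^2$. Define

$$\Psi_x=m\psi(S^1_x)+(1-m)\psi(S_x^2),\qquad z_1=m(S^1_1-S^1_0),\qquad z_2=(1-m)(S^2_0-S^2_1).$$

The budget constraint and Jensen's inequality give $mS^1_x+(1-m)S^2_x\le-\Psi_x$. Taking expectations under $q$ and under $p$,

$$0\le\Gamma\le d\,z_1-\mathsf E_q[\Psi],\qquad\Gamma\le d\,z_2-\mathsf E_p[\Psi].\tag{8}$$

Both upper bounds are equalities for a deterministic, balanced mechanism. If $|S|$ is the largest of the four $|S^j_x|$, then (8) gives $|S|^2\le Cd\,|S|$. So $|S|=O(d)$, and $S=0$ when $d=0$.

Let $G_1=m\,\mathsf E_p[S^1]$ and $G_2=(1-m)\,\mathsf E_q[S^2]$. By truthfulness, $G_1$ is convex in $p$ with subgradient $z_1$, and $G_2$ is convex in $q$ with subgradient $-z_2$. Hence

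$$G_1(p,q)=\int_q^pz_1(t,q)\,dt,\qquad G_2(p,q)=\int_q^pz_2(p,t)\,dt.\tag{9}$$

Now $\psi(S^j_x)=\frac r2(S^j_x)^2+O(d^3)$, a second moment is at least the variance, and $z_j\ge\Gamma/d$ by (8). Therefore

$$\mathsf E_q[\Psi]\ge\frac{c(q)}2\Big(\frac{z_1^2}m+\frac{z_2^2}{1-m}\Big)-Cd^3\ge\frac{\chi(q)\,\Gamma^2}{2d^2}-Cd^3.$$

The same final bound holds for $\mathsf E_p[\Psi]=\mathsf E_q[\Psi]+O(d^3)$. Adding the two bounds in (8) and multiplying by $\chi$,

$$d\,\chi\,(z_1+z_2)\ge2\chi\Gamma+(\chi\Gamma)^2/d^2-Cd^3.\tag{10}$$

Write $\langle\cdot\rangle$ for the average over $q\in[q_0,q_1]$, and set

$$J(d)=\big\langle\chi(q)\,[G_1(q+d,q)+G_2(q,q-d)]\big\rangle.$$

By (9), $J$ is absolutely continuous, with $J'(d)=\langle\chi(q)[z_1(q+d,q)+z_2(q,q-d)]\rangle$ almost everywhere. Shifting $q$ by $d$ in the second terms gives

$$J=\langle\chi\,\Gamma(q+d,q)\rangle+O(d^3),\qquad J'=\langle\chi\,(z_1+z_2)(q+d,q)\rangle+O(d^2).$$

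Averaging (10) and using Jensen's inequality yields $d\,J'\ge2J+J^2/d^2-Cd^3$. With this last constant $C>0$, put $K=J/d^2+2Cd>0$. The Cauchy–Schwarz inequality gives

$$K'\ge\frac{(J/d^2)^2}d+\frac{(2Cd)^2}{4Cd^2}\ge\frac{K^2}{d+4Cd^2}.$$

So $-(1/K)'\ge1/d-4C$. Integrating from $d$ to a fixed small number gives $1/K(d)\ge\log(1/d)-O(1)$. By (7), $\langle\Gamma/\Gamma^*\rangle=2K+O(d)$, which proves the bound.

For the bid–ask mechanism, the definition of $k_c$ gives $k_c(v)\sim1/(c\log(1/v))$ as $v\to0$, uniformly for $c$ bounded away from zero. By (1) and Lemma 1(c),

$$G_1=m(1-m)\iint_{q<s<t<p}(p-t)\,\alpha(s,t)\,ds\,dt\sim\frac1{\chi(q)}\int_0^d\frac{d-v}{\log(1/v)}\,dv\sim\frac{d^2}{2\chi(q)\log(1/d)}.$$

The same holds for $G_2$. Dividing the sum by (7) completes the proof. □

### 5.2 Return to Smooth Mechanisms

**Lemma 2.** *In an anonymous and sybilproof wagering mechanism, two players with the same prediction both obtain the return of their merged bet.*

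*Proof of Lemma 2:* Fix the outcome, the other bets, the common prediction and the combined wager $v$. Let $H$ be the share of the merged bet. Let $g(a)$ be the share of a player who wagers $a$ when her twin wagers $v-a$. Because the other shares are unchanged, $g(a)+g(v-a)=H$.

Now split the wager three ways. Merging any two parts leaves the share of the third unchanged, so $g(a)+g(a')+g(v-a-a')=H$. Hence $g(a+a')=g(a)+g(a')$ whenever $a+a'<v$. A nonnegative additive function is linear, so $g(a)=Ha/v$. □

*Proof of Theorem 2:* We show by induction on $n$ that all returns vanish. This is clear for $n=1$. Assume it for $n-1$, fix $n$ wagers, and let $\theta\in(0,1]$ be the Hölder exponent.

By Lemma 2, all returns vanish whenever two predictions coincide. A player can thus secure zero by copying someone, so truthfulness implies individual rationality. By continuity and anonymity, it suffices to treat profiles with $0<p_1<\dots<p_n<1$.

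*The middle players.* Let $1<i<n$. The expected value of $u(y_i)$ is nonnegative under $p_i$, so $u(y_i)$ is finite in both outcomes. The expected value is nonpositive under $p_{i-1}$ and under $p_{i+1}$, since a player with either belief gets zero by telling the truth. It is affine in the belief, so it vanishes identically. Thus $y_i=0$.

*The extreme players.* Hold the middle predictions fixed and let $p=p_n$ and $q=p_1$ vary in an interval $[q_0,q_1]\subset(0,1)$ that contains all the predictions. These two players trade only with each other, with relative weights $m=w_n/(w_1+w_n)$ and $1-m$.

For $n\ge3$ their returns are defined on the region $p\ge p_{n-1}$, $q\le p_2$. They vanish on the edges $p=p_{n-1}$ and $q=p_2$, and we extend them by zero to the remaining pairs $q\le p$.

For every $n\ge2$, in the notation of Section 5.1, the functions $S^j_x$ are now bounded and continuous. The upper bounds in (8) are equalities, and (9) holds. Moreover $z_1$ is nondecreasing in $p$ and $z_2$ is nonincreasing in $q$, so $0\le G_j\le d\,z_j$. It follows that $|S^j_x|\le Cz_j$, and therefore $\Psi_x\le C\max(z_1,z_2)^2$.

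Let $M(d)$ be the maximum of $z_1$ and $z_2$ over pairs at distance $d$. It is continuous, and (8) and (9) give

$$d\,M(d)\le2\int_0^dM(v)\,dv+C\,M(d)^2.\tag{11}$$

We claim that $M(d)=O(d^{1+\theta})$. For $n\ge3$, the returns vanish along both edges through the corner $(p_{n-1},p_2)$. Their gradients therefore vanish at the corner, and the claim follows.

For $n=2$, we have $z_j(q+d,q)=\lambda_j(q)\,d+O(d^{1+\theta})$ with continuous $\lambda_j\ge0$. By (9), $\Gamma=\frac12(\lambda_1+\lambda_2)\,d^2+o(d^2)$ uniformly. Theorem 3 and (7) force $\lambda_1=\lambda_2=0$, and the claim follows again.

Let $K=\sup_{0<d\le d_0}M(d)/d^{1+\theta}$, which stays bounded as $d_0\to0$. By (11),

$$K\le\frac2{2+\theta}\,K+CK^2d_0^\theta,$$

so $K=0$ for small $d_0$.

Finally, suppose $M=0$ on $[0,d_1]$ with $0<d_1<q_1-q_0$. Just to the right of $d_1$ we have $CM\le d_1/2$, so (11) gives $M(d)\le(4/d_1)\int_{d_1}^dM$. By Gronwall's inequality, $M$ vanishes there as well. Hence $M$ is identically zero, and so are the returns. □

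## 6 The Case of Strategic Wagers

So far a player's risk attitude has been tied to her wager. Suppose instead that she has private wealth $\bar w>0$ and utility $u(\text{net payoff}/\bar w)$. She may abstain or place one bet with any wager $w\le\bar w$. This is the situation of a Kelly bettor, and of any player with constant relative risk aversion. Our mechanism is calibrated to the case $w=\bar w$, and she chooses that case voluntarily.

**Theorem 4.** *Let $\epsilon$ be below a threshold that depends only on $u$. Against any nonempty set of other bets in the bid–ask betting mechanism, a player with belief $p$ and wealth $\bar w$ maximizes her expected utility by betting $(p,\bar w)$. This is her only optimal action unless all other players predict $p$.*

*Proof of Theorem 4:* Let $W_-$ be the total of the other wagers. Suppose she bets $(q,w)$, and put

$$\tau=w/\bar w,\qquad m=\frac w{w+W_-},\qquad\bar m=\frac{\bar w}{\bar w+W_-},\qquad\delta=\bar m-m\ge0.$$

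Then $\tau(1-m)=mW_-/\bar w$ and $(1-\tau)(1-m)=\delta/\bar m$. Her utility is $u(\tau\phi(S))$, where $S=(1-m)\sigma^m(q,x)$ as in (6).

The function $S\mapsto u(\tau\phi(S))-\tau S$ and its first derivative vanish at zero. Its second derivative is

$$\tau\,\big[\tau u''(\tau\phi)\phi'^2+u'(\tau\phi)\phi''\big].$$

The bracket is Lipschitz in $\tau$ and vanishes at $\tau=1$. Hence

$$u(\tau\phi(S))\le\tau S+C\tau(1-\tau)S^2.\tag{12}$$

Let $G^m=\mathsf E_p[\sigma^m(p,X)]$ and $D=G^m-\mathsf E_p[\sigma^m(q,X)]\ge0$. Any function $f$ on $[0,\infty)$ with $0\le f\le\bar f$ satisfies $(\int f)^2\le2\bar f\int vf(v)\,dv$. Apply this to the three terms of

$$|\sigma^m(q,x)|\le\int_0^pf^m+\int_p^1g^m+\Big|\int_q^p(f^m+g^m)\Big|,$$

with $v$ the distance from $p$. We get $\sigma^m(q,x)^2\le C\epsilon\,(G^m+D)$. Lemma 1(d) also gives $G^m\le(1+C\epsilon\delta)\,G^{\bar m}$.

By (12), her expected utility multiplied by $\bar w/W_-$ is at most

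$$m(G^m-D)+C\epsilon\,\frac{m\delta}{\bar m}\,(G^m+D)\;\le\;\bar m\,G^{\bar m}-\frac\delta2\,G^{\bar m}-\frac m2\,D$$

once $\epsilon$ is small. On the same scale, the bet $(p,\bar w)$ yields exactly $\bar m\,G^{\bar m}$, and abstention yields zero. The proof of Theorem 1 shows that $D>0$ when $q\ne p$, and that $G^{\bar m}>0$ unless all other players predict $p$. □

## 7 Discussion

### 7.1 Mild Risk Aversion

The restriction on $\epsilon$ limits the product of the stakes and the degree of risk aversion. Consider the utility $u_\gamma(y)=u(\gamma y)/\gamma$ for small $\gamma>0$. With logarithmic $u$, it describes Kelly bettors who wager a fraction $\gamma$ of their wealth.

Fix $\kappa\in(0,1)$. Take the mechanism of Theorem 1 for $u$ with $\epsilon=2\kappa\gamma$, and divide its returns by $\gamma$. Utilities under $u_\gamma$ are then $S_i/\gamma$, so properties 1–5 and strict truthfulness are preserved. By (2), the new returns are uniformly within $O(\gamma)$ of those of the Brier betting mechanism with scale $\kappa$. In particular they exceed $-1$ when $\gamma$ is small.

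The Brier betting mechanism with any scale $\kappa\in(0,1)$ is thus a uniform limit of exactly truthful mechanisms for risk-averse players. By Theorem 2, these mechanisms cannot be taken smooth.

### 7.2 The Missing Axiom

Property (3\*) of Lambert et al. says that a player's expected share under $p$ does not rise when another player switches her prediction to $p$. We have not imposed it, because no continuous, strictly truthful mechanism that refunds the wagers under agreement can satisfy it.

To see this, take two players and fix the second prediction at $q\in(0,1)$. Property (3\*) makes the first player's return $y_x(t)$ a proper scoring rule in her prediction $t$. Strict truthfulness makes $u(y_x(t))$ a strictly proper one.

For $t<t'$ near $q$, both rules then increase at $x=1$ and decrease at $x=0$. For both, the ratio of the decrease to the increase lies between $t/(1-t)$ and $t'/(1-t')$. Letting $t'\downarrow t$ gives $u'(y_0(t))=u'(y_1(t))$. So $y_0=y_1$ near $q$, which is impossible since the two move in opposite directions.

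## 8 Conclusion

For a binary event and a common, known utility, risk aversion is compatible with deterministic, self-financed, strictly truthful and sybilproof wagering. The risk premium can be paid exactly out of bid–ask spreads. The price is a loss of smoothness and, between two players who nearly agree, a logarithmic loss of gains that our mechanism makes asymptotically as small as possible.

We have not computed the largest admissible stake parameter, and we do not claim that the mechanism is unique. As in Lambert et al., sybilproofness concerns bets with identical predictions. Splitting a wager across different predictions, heterogeneous utilities, and events with more than two outcomes remain open.

## References

P. Andreyanov and T. Sadzik. Robust mechanism design of exchange. *Review of Economic Studies*, 88(2):521–573, 2021.

L.M. Ausubel. An efficient ascending-bid auction for multiple objects. *American Economic Review*, 94(5):1452–1475, 2004.

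S. Barberà and M.O. Jackson. Strategy-proof exchange. *Econometrica*, 63(1):51–87, 1995.

Y. Chen, N.R. Devanur, D.M. Pennock, and J.W. Vaughan. Removing arbitrage from wagering mechanisms. In *ACM Conference on Economics and Computation*, 2014.

Y. Chen, Y. Liu, and J. Wang. Randomized wagering mechanisms. In *AAAI Conference on Artificial Intelligence*, 2019.

S. Du and H. Zhu. Bilateral trading in divisible double auctions. *Journal of Economic Theory*, 167:285–311, 2017.

R. Freeman, D.M. Pennock, and J.W. Vaughan. The double clinching auction for wagering. In *ACM Conference on Economics and Computation*, 2017.

M.P. Goswami. Non fixed-price trading rules in single-crossing classical exchange economies. *Social Choice and Welfare*, 44, 2015.

K.M. Hagerty and W.P. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 42(1):94–107, 1987.

D.J. Johnstone. The parimutuel Kelly probability scoring rule. *Decision Analysis*, 4(2):66–75, 2007.

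J.L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

D.M. Kilgour and Y. Gerchak. Elicitation of probabilities using competitive scoring rules. *Decision Analysis*, 1(2):108–113, 2004.

N.S. Lambert, J. Langford, J.W. Vaughan, Y. Chen, D.M. Reeves, Y. Shoham, and D.M. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 156:389–416, 2015.

Y. Liu and R. Saona. Proper and optimal scoring rules for risk-averse agents. arXiv:2611.30563, 2026.

Y. Luo, D.M. Pennock, and X. Wang. Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389, 2026.

M.J. Schervish. A general method for comparing probability assessors. *The Annals of Statistics*, 17(4):1856–1879, 1989.

R.L. Winkler. Scoring rules and the evaluation of probability assessors. *Journal of the American Statistical Association*, 64(327):1073–1078, 1969.

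## Appendix: Proof of Lemma 1

*Proof of Lemma 1:* We solve (3) by a contraction around the kernels

$$\alpha^0(s,t)=k'_{c(s)}(t-s),\qquad\beta^0(s,t)=k'_{c(t)}(t-s).$$

All constants depend only on $u$.

**Step 1: Estimates on the initial kernels.** By (4), $\epsilon/k_c(v)\le1+\log(1/v)$. Hence $v\le k_c(v)/\epsilon$ and $v\log(1/v)\le Ck_c(v)/\epsilon$.

Differentiating the definition of $k_c$ gives

$$(1-ck_c)\,\partial_c(1/k_c)=\log(1/v)+\log(\epsilon/k_c),$$

so $0\le\partial_c(1/k_c)\le3\log(1/v)$. Together with (4), this gives $|c\,\partial_c\log k_c|\le3$, and then $|\partial_ck'_c(v)|\le Ck_c(v)^2/v$. Consequently, whenever $|c-\tilde c|\le rv$,

$$k_{\tilde c}(v)=k_c(v)\big(1+O(k_c(v)^2/\epsilon)\big),\qquad|k'_{\tilde c}(v)-k'_c(v)|\le Ck_c(v)^2.$$

Fix $(\ell,h)\in T$ and abbreviate

$$d=h-\ell,\qquad k=k(\ell,h),\qquad\omega=\omega(\ell,h)=k^2/\epsilon^2\le1,\qquad\eta=\epsilon\,\omega.$$

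Each of $kd$, $k^2$ and $k\omega$ is at most $\eta$. Since $|c(s)-c(t)|\le r|t-s|$, we have $k_{c(t)}(d)=k(1+O(\eta))$ for all $t\in[\ell,h]$. For $\ell\le s<t\le h$, we also have $\omega(s,t)\le C\omega$ and

$$\alpha^0(s,t)\le\frac{Cc(s)k^2}{t-s},\qquad\beta^0(s,t)\le\frac{Cc(t)k^2}{t-s},\qquad|\alpha^0-\beta^0|(s,t)\le Ck^2.\tag{13}$$

Now $\int_\ell^h\alpha^0(\ell,t)\,dt=k_{c(\ell)}(d)$ and $\int_\ell^h\beta^0(s,h)\,ds=k_{c(h)}(d)$. By (13), all four integrals in part (c), taken for $\alpha^0$ and $\beta^0$, equal $k(1+O(\eta))$.

Next, $0\le k_{c(s)}(d)-k_{c(s)}(v)\le Ck^2\log(d/v)$ for $v\le d$ and $s\in[\ell,h]$. Therefore

$$\iint_{\ell<s<t<h}\alpha^0=\int_\ell^hk_{c(s)}(h-s)\,ds=kd\,(1+O(\epsilon)),\quad\text{and more precisely}\quad\iint_{\ell<s<t<h}\alpha^0=kd+O(\eta d).\tag{14}$$

**Step 2: The map.** Write $\alpha=\alpha^0(1+\xi_1)$ and $\beta=\beta^0(1+\xi_2)$. Consider the complete space of Borel pairs $\xi=(\xi_1,\xi_2)$ with

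$$\|\xi\|=\sup_T\frac{\max(|\xi_1|,|\xi_2|)}\omega\le\frac1{10}.$$

Given $\xi$ and $\mu$, compute $a_x$, $b_x$ and $N_x$, and solve the two linear equations (3) for new values of the kernels at $(\ell,h)$:

$$\alpha^{\rm new}=\frac{b_1(1-\ell)N_0+b_0\ell N_1}\Delta,\qquad\beta^{\rm new}=\frac{a_1(1-h)N_0+a_0hN_1}\Delta,\tag{15}$$

where $\Delta=a_0b_1h(1-\ell)-a_1b_0\ell(1-h)$. Step 3 shows that $\Delta>0$. This defines a map $\xi\mapsto\Phi_\mu(\xi)$ that preserves Borel measurability.

To track sizes and Lipschitz constants together, write $E=\mathcal O(g)$, for $g$ independent of $(\xi,\mu)$, if

$$|E|\le Cg\qquad\text{and}\qquad|E(\xi,\mu)-E(\xi',\mu')|\le Cg\,\big(\|\xi-\xi'\|+\|\mu-\mu'\|\big).$$

These bounds add and multiply in the usual way, and they survive integration against $\mu$. By (13) and (14), $S_x(p)=\mathcal O(kd)$ uniformly in $p$. As $\phi$ is three times continuously differentiable near zero,

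$$\phi''(S_x(p))=r+\mathcal O(kd),\qquad\phi'(S_x(p))=1+rS_x(p)+\mathcal O(k^2d^2).$$

**Step 3: The denominator.** We have $a_0b_1-a_1b_0=-rZ+\mathcal O(k^2d^2)$, where

$$Z=\iint_{\ell<s<t<h}\big[F(s)\alpha+\bar F(t)\beta\big]=\iint_{\ell<s<t<h}\alpha^0\,\big[1-\mu((s,t])\big]+\mathcal O(k\omega d+k^2d^2).$$

For each $p\in(\ell,h)$, the integral of $1/(t-s)$ over $\ell<s<p\le t<h$ is at most $d$. By (13), the term involving $\mu((s,t])$ is therefore $\mathcal O(k^2d)$. With (14), this gives $Z=kd+\mathcal O(\eta d)$.

Since $\Delta=a_0b_1d+\ell(1-h)(a_0b_1-a_1b_0)$, we obtain

$$\Delta=d\,\big(1-c(\ell)k+\mathcal O(\eta)\big)=d\,\big(1-c(h)k+\mathcal O(\eta)\big).\tag{16}$$

**Step 4: The numerators.** Abbreviate $\alpha_L=\alpha(\ell,t)$, $\beta_L=\beta(\ell,t)$, $\alpha_R=\alpha(s,h)$ and $\beta_R=\beta(s,h)$.

For both values of $x$, we have $c(\ell)\le r|x-\ell|$ and $c(h)\le r|x-h|$. So (13) gives

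$$A_x(p)=(x-\ell)\Big[\int_\ell^p\alpha_L\,dt+\mathcal O(k^2d)\Big],\qquad B_x(p)=(x-h)\Big[\int_p^h\beta_R\,ds+\mathcal O(k^2d)\Big].$$

Substituting into $N_x$ yields $N_x=r(x-\ell)(x-h)\,[I+\mathcal O(k^2\eta)]$, where

$$I=\int_\ell^h\!\!\int_\ell^h\Big[F(s)\alpha_L\alpha_R+\bar F(t)\beta_L\beta_R-\big(F(s)-F(t)\big)_+\alpha_L\beta_R\Big]\,ds\,dt.$$

Dropping the positive-part sign changes the integrand only where $s<t$. There $v=t-\ell$ and $v'=h-s$ satisfy $v+v'>d$. The integral of $1/(vv')$ over this part of $(0,d)^2$ is $\pi^2/6$. By (13), the change in $I$ is $\mathcal O(k^4)$, and hence $\mathcal O(k^2\eta)$.

Without the positive-part sign, the integrand equals

$$\big(F(t)\alpha_L+\bar F(t)\beta_L\big)\big(F(s)\alpha_R+\bar F(s)\beta_R\big)+\bar F(t)(\alpha_L-\beta_L)\cdot F(s)(\alpha_R-\beta_R),$$

as one checks by comparing the four coefficients. Each of the two terms is a function of $t$ times a function of $s$. Define

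$$U=\frac1k\int_\ell^h\alpha^0(\ell,t)\,\big[F(t)\xi_1+\bar F(t)\xi_2\big](\ell,t)\,dt,\qquad\tilde U=\frac1k\int_\ell^h\alpha^0(\ell,t)\,\bar F(t)\,[\xi_1-\xi_2](\ell,t)\,dt,$$

$$V=\frac1k\int_\ell^h\beta^0(s,h)\,\big[F(s)\xi_1+\bar F(s)\xi_2\big](s,h)\,ds,\qquad\tilde V=\frac1k\int_\ell^h\beta^0(s,h)\,F(s)\,[\xi_1-\xi_2](s,h)\,ds.$$

By the last bound in (13), replacing $\beta^0$ by $\alpha^0$, or conversely, in a line integral costs $\mathcal O(k^2d)$. We conclude that

$$N_x=r(x-\ell)(x-h)\,k^2\,\big[\Lambda+\mathcal O(\eta)\big],\qquad\Lambda=(1+U)(1+V)+\tilde U\tilde V.$$

The numerators in (15) are therefore $c(\ell)k^2[\Lambda+\mathcal O(\eta)]$ and $c(h)k^2[\Lambda+\mathcal O(\eta)]$. Divide by (16) and compare with the formula for $k_c'$ in (4). Both components of $\Phi_\mu(\xi)$ at $(\ell,h)$ equal

$$U+V+UV+\tilde U\tilde V+\mathcal O(\epsilon\,\omega).\tag{17}$$

**Step 5: Contraction.** Since $\omega(\ell,t)\le k_{c(\ell)}(t-\ell)^2/\epsilon^2$, for small $\epsilon$ we have

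$$\int_\ell^h\alpha^0(\ell,t)\,\omega(\ell,t)\,dt\le\frac{k_{c(\ell)}(d)^3}{3\epsilon^2}\le0.35\,k\,\omega.$$

The same bound holds for $\beta^0$ on the other edge. The four quantities $U,V,\tilde U,\tilde V$ are linear in $\xi$, and so satisfy

$$|U|,|V|\le0.35\,\|\xi\|\,\omega,\qquad|\tilde U|,|\tilde V|\le0.7\,\|\xi\|\,\omega.$$

By (17), the Lipschitz constant of $\Phi_\mu$ on the ball of radius $1/10$ is at most

$$0.7+0.2\,(0.35^2+0.7^2)+C\epsilon,$$

which is below $0.9$ for small $\epsilon$. Also $\|\Phi_\mu(0)\|\le C\epsilon\le1/100$. So $\Phi_\mu$ maps the ball into itself. It has a unique fixed point $\xi^\mu$, with $\|\xi^\mu\|\le C\epsilon$. The iterates starting from zero converge to it geometrically, uniformly in $\mu$.

**Step 6: The five properties.** The resulting kernels are positive and satisfy (a). Property (c) follows from Step 1 and the bound $|\xi^\mu_j(s,t)|\le C\epsilon\,\omega(s,t)$.

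The value of $\Phi_\mu(\xi)$ at $(\ell,h)$ uses only $F$ on the open interval $(\ell,h)$ and $\xi$ at points with $\ell\le s<t\le h$. By induction every iterate has property (b), and so does the limit.

A change from $\mu$ to $\mu'$ alters each of $U,V,\tilde U,\tilde V$ by at most $C\|\xi\|\,\omega\,\|\mu-\mu'\|$. Using (17) and $\|\xi^\mu\|\le C\epsilon$,

$$\|\xi^\mu-\xi^{\mu'}\|\le10\,\|\Phi_\mu(\xi^\mu)-\Phi_{\mu'}(\xi^\mu)\|\le C\epsilon\,\|\mu-\mu'\|,$$

which gives (d).

For (e), call $(\ell,h)$ *regular* if neither coordinate is one of the limiting predictions. Suppose one iterate converges, along the sequence of profiles, at every regular point. At a regular point, the set of players with predictions in $(\ell,h)$ is eventually constant. The line and area integrals in (15) converge by dominated convergence, with dominating kernels $2\alpha^0$ and $2\beta^0$. So the next iterate also converges at every regular point. Since the iterates approach the fixed point uniformly in $\mu$, the fixed points converge at every regular point as well. □
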